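# Robust hypothesis testing with few rounds of communication: Tight lower bounds and the cost of drifting contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing among $M$ distributions at pairwise total variation distance at least $\delta$. The true distribution is corrupted by up to $\theta\delta$, for a constant $\theta<1/2$, and each sample is quantized to one of $D$ messages. For this problem, Pensia, Jog, and Loh proposed tournaments whose cost is nearly quadratic in $M$ without adaptivity and nearly linear with it, and they proved a linear lower bound. We determine how far tournaments can be improved by arbitrary channels chosen in $r$ rounds.

Fix $D$, and let $\delta$ be at most a small constant. If the corruption may differ between rounds and $\theta>1/3$, the worst-case sample complexity is $\Theta(M^{1+1/(2^r-1)}\log M/\delta^2)$, uniformly in $r$. For exponentially small $\delta$ the same holds for all $\theta>1/4$, and the constant $1/4$ cannot be lowered. If the samples are i.i.d. and $\theta>2/5$, the sample complexity with two rounds is still $\Theta(M^{4/3}\log M/\delta^2)$. With three rounds and public randomness, however, $O(M\log^3M/\delta^2)$ i.i.d. samples suffice. The lower bounds use a contamination that makes a random set of false hypotheses imitate the true one, and whose average over that set is the uniform distribution.

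## 1 Introduction

Under a communication constraint, a sample that has been quantized to answer one question may be useless for another. When there are many hypotheses, it is therefore valuable to choose later quantizers after seeing earlier messages. Each such round of feedback takes time, and one would like to use few of them.

Let $\mathcal P=\{p_1,\dots,p_M\}$ have pairwise total variation distances at least $\delta$. Each of $n$ users holds one sample and sends one of $D$ messages to a server, which must identify the true hypothesis. In the robust version of the problem, the samples come from distributions within distance $\theta\delta$ of that hypothesis, where $\theta<1/2$.

Pensia, Jog, and Loh [PJL23, Proposition 5.2 and Remark 5.4] solve this problem by tournaments of binary tests. A round robin is non-adaptive and plays order $M^2$ games. A knock-out tournament is adaptive and plays $M-1$ games. Building on [BGM+16], they also prove a lower bound of order $M/(\delta^2\log D)$, which uses neither contamination nor a limit on the number of rounds [PJL23, Theorem 5.12].

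Between the two tournaments lies Valiant's schedule for parallel maximum finding [Val75]. In $r$ rounds it plays about $M^{\kappa_r}$ games, where

$$\kappa_r:=1+\frac1{2^r-1}.$$

Gopi et al. [GKK+20] applied this schedule to hypothesis selection under local privacy, and they studied lower bounds for algorithms restricted to pairwise comparisons. General channels can do much more than compare two hypotheses. With no contamination, one locally private round already gives a cost nearly linear in $M$ [GKK+20]. With small constant $\theta$, one round gives a cost of about $M^{3/2}$ [KPRW25]. To our knowledge, the published lower bounds against general channels are linear in $M$ up to logarithmic factors, even for one round; see [PJL23, PAA24, KPRW25]. This leaves the following question:

> *Can general channels always improve on the tournament with the same number of rounds?*

**Drifting contamination.** Samples in different rounds are collected at different times, so their corruption need not be the same. We call the contamination *drifting* if each round has its own corrupted distribution, fixed before the protocol starts. Valiant's schedule tolerates drift, and we show that it is then optimal. For $1/3<\theta<1/2$ and $\delta$ below a constant, every $r$-round protocol needs

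$$n\gtrsim\left(\frac{M^{\kappa_r}}{\log^2D}+\frac M{\log D}\right)\frac{\log M}{\delta^2}\tag{1}$$

samples in the worst case. In particular, for fixed $D$, it takes $\log_2\log M\pm O(1)$ rounds to come within a constant factor of the fully adaptive sample complexity. For two hypotheses without contamination, by contrast, sequential interaction saves at most a constant factor [KPJ25].

**I.i.d. contamination.** In the model of [PJL23], one corrupted distribution generates all the samples. A protocol can then learn about the corruption in one round and discount it in the next.

> *Does learning the contamination reduce the number of rounds?*

It does, but only from the third round on. For $\theta>2/5$, the bound (1) with $r=2$ holds even for i.i.d. samples. With three rounds and public randomness, a nearly linear number of samples suffices. For $2/5<\theta<1/2$, fixed $D$, and $\delta$ below a constant, the optimal exponents of $M$ for public-coin protocols are therefore as follows.

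| Rounds | $1$ | $2$ | $3$ | $r\ge3$ |
|---|---|---|---|---|
| Drifting contamination | $2$ | $4/3$ | $8/7$ | $1+1/(2^r-1)$ |
| I.i.d. contamination | $2$ | $4/3$ | $1$ | $1$ |

**Techniques.** Each hard hypothesis perturbs one coordinate of a uniformly random vector, as in [Sha14, BGM+16]. The contamination gives a random set of *decoy* coordinates the same marginal as the true coordinate. Only correlations between coordinates then identify the truth, and correlations are expensive to detect from short messages [DS18].

The difficulty is that a corrupted sample which biases polynomially many coordinates is usually easy to recognize, and a channel could discard it. We give the remaining coordinates a slight opposite bias, chosen so that the decoy distribution averages exactly to the uniform one. A channel can then recognize it only after learning something about the decoys, which takes a round.

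The analysis combines $\chi^2$ bounds in the style of [ACT20] with hypercontractivity, which was used against short messages in [GKKRW08]. Nested random sets of candidates appear in the comparison arguments of [GKK+20]. Using contamination to match low-order moments is familiar from [DKS17].

**Our contributions.**

1. (Drifting contamination.) Theorem 4.2 proves (1) for every $r$ when $\theta>1/3$ and $\delta$ is below a constant. Theorem 4.1 matches it up to constants for fixed $D$, and up to a factor $O((\log\log 4D)^2)$ for $D\le2^M$.
2. (A threshold at $1/4$.) If $\delta$ is exponentially small in $M$, then (1) holds for every $\theta>1/4$. For $\theta<1/4$ and any $\delta$, a smaller exponent is achievable for each $r$ (Proposition 4.3).
3. (I.i.d. contamination.) Theorem 5.3 proves (1) for two rounds when $\theta>2/5$ and $\delta$ is below a constant. Proposition 5.1 shows that this bound does not extend to three rounds with public randomness.
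4. (Technical result.) Theorem 3.2 bounds the information that a $D$-message channel extracts about a coordinate hidden among random decoys.

Section 2 defines the problem. Section 3 proves the hiding inequality and introduces the hard hypotheses. Sections 4 and 5 treat the two contamination models, and Section 6 lists open questions.

## 2 Preliminaries

**Notation.** All sample spaces are finite, $M,D\ge2$, and logarithms are natural unless a base is shown. We write $\mathcal T_D$ for the channels with $D$ outputs, and $\mathbf Tp$ for the output distribution of $\mathbf T$ on input $p$. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$, $O$, and $\Theta$ may depend on $\theta$. They depend on nothing else, except on $D$ when we say that $D$ is fixed. A *$\lambda$-random subset* contains each element independently with probability $\lambda$.

### 2.1 Definitions and basic facts

Our lower bounds use the space $[m]^M$ with the uniform measure $\mu$, for a constant $m\ge3$. On this space we identify a distribution with its density relative to $\mu$. Inner products and norms are taken in $L^2(\mu)$ unless indicated otherwise. For a function $\phi$ on $[m]$, we write $\phi_l(x):=\phi(x_l)$.

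Every $f$ has an orthogonal (Efron–Stein) decomposition $f=\sum_{J\subseteq[M]}f^{=J}$. The component $f^{=J}$ depends only on $x_J$ and has mean zero in each of these coordinates separately. We call $f$ *pure on $J$* if $f=f^{=J}$.

**Fact 2.1** (General hypercontractivity theorem [O'D14, Chapter 10]). *Let $z>2$ and $0\le\rho\le m^{2/z-1}/(z-1)$. Every $f:[m]^M\to\mathbb R$ satisfies*

$$\sum_J\rho^{|J|}\|f^{=J}\|^2\le\|f\|_{z/(z-1)}^2.$$

**Fact 2.2.** *If $X\sim\mathrm{Bin}(N,\lambda)$, then*

$$\mathbb E\frac1{X+1}\le\frac1{(N+1)\lambda},\qquad \mathbb E\frac1{(X+1)(X+2)}\le\frac1{(N+1)(N+2)\lambda^2}.$$

Both bounds follow from the identity $\binom Nk/(k+1)=\binom{N+1}{k+1}/(N+1)$, applied once or twice.

### 2.2 Robust testing in $r$ rounds

**Definition 2.3** (Protocols). An *$r$-round protocol* divides $n$ users into $r$ consecutive, possibly empty, groups of predetermined sizes. Each user $u$ in round $t$ passes one sample through a channel $\mathbf T_u\in\mathcal T_D$. This channel is a function of a public random variable and the messages of rounds $1,\dots,t-1$. The server's output $\widehat V\in[M]$ is a function of the public variable and all the messages.

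**Definition 2.4** (Sample complexity). Fix $\theta\in(0,1/2)$ and a family $\mathcal P$ with pairwise distances at least $\delta$. A *drifting contamination* of $p_i$ is a sequence $q_1,\dots,q_r$ with $d_{\mathrm{TV}}(q_t,p_i)\le\theta\delta$ for every $t$. The samples are independent of each other and of the public variable, and those in round $t$ have distribution $q_t$. The contamination is *i.i.d.* if $q_1=\dots=q_r$.

Following the error convention of [PJL23], a protocol succeeds if

$$\sum_{i=1}^M\ \sup_{\text{contaminations of }p_i}\mathbb P(\widehat V\ne i)\le0.1.\tag{2}$$

We write $n_r^{\mathrm{drift}}$ and $n_r^{\mathrm{iid}}$ for the least $n$ such that every such family $\mathcal P$ has a successful $r$-round protocol in the respective model. The parameters $M,\delta,\theta,D$ are implicit.

Clearly $n_r^{\mathrm{iid}}\le n_r^{\mathrm{drift}}$, with equality for $r=1$.

Our upper bounds use Scheffé's test. For $i<j$, let $E_{ij}:=\{x:p_i(x)\ge p_j(x)\}$. A *game* between $i$ and $j$ compares the frequency of $E_{ij}$ in a batch of $n_0$ fresh samples with $(p_i(E_{ij})+p_j(E_{ij}))/2$. Player $i$ wins if the frequency is larger, and otherwise $j$ wins.

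**Fact 2.5.** *For a suitable $n_0\asymp\log M/\delta^2$, the true hypothesis loses any given game with probability at most $0.01/M^2$.*

This is Hoeffding's inequality, since the expected frequency lies on the correct side of the threshold by at least $(1/2-\theta)\delta$.

## 3 A hiding inequality for quantized channels

For a channel $\mathbf T$ on $[m]^M$, put $f_y(x):=\mathbf T(y\mid x)$ and $\bar f_y:=\mathbb E_\mu f_y$. We ignore outputs with $\bar f_y=0$. Define the quadratic form

$$Q_{\mathbf T}(v):=\sum_y\frac{\langle f_y,v\rangle^2}{\bar f_y}.$$

It satisfies $Q_{\mathbf T}(v+v')\le2Q_{\mathbf T}(v)+2Q_{\mathbf T}(v')$. If $q,q'$ are densities and $q\ge1/2$, then

$$\mathrm{KL}(\mathbf Tq'\,\|\,\mathbf Tq)\le\chi^2(\mathbf Tq'\,\|\,\mathbf Tq)\le2Q_{\mathbf T}(q-q').\tag{3}$$

**Definition 3.1** (Decoy density). Let $\phi$ be a density relative to the uniform measure on $[m]$. For $0<\lambda\le1/m$ and $S\subseteq R\subseteq[M]$, set

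$$Z^\phi_\lambda(R,S):=\prod_{l\in S}\phi_l\prod_{l\in R\setminus S}\frac{1-\lambda\phi_l}{1-\lambda}.$$

Since $0\le\phi\le m$, this is a probability density. It gives each coordinate in $S$ the marginal $\phi$. Nevertheless, its average over a $\lambda$-random subset $S$ of $R$ is identically $1$.

### 3.1 Main result

Throughout, let $\Lambda:=m(2+\log D)$.

**Theorem 3.2** (Hiding inequality). *Fix $\mathbf T\in\mathcal T_D$, $d\in\{1,2\}$, and a set $R\subseteq[M]$ of size $s\ge d$. Let $I$ be a uniformly random tuple of $d$ distinct elements of $R$, which we also view as a set. For each $I$, let $v_I$ be a function of $x_I$ with mean zero and $\|v_I\|\le\sigma$.*

*(a) If each $v_I$ is pure on $I$, then*

$$\mathbb E\,Q_{\mathbf T}(v_I)\le e^2\sigma^2\Lambda^d\Big/\binom sd.$$

*(b) Let $0<\lambda\le1/(2m\Lambda)$. Given $I$, let $S$ be a $\lambda$-random subset of $R\setminus I$. For every density $\phi$ on $[m]$,*

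$$\mathbb E\,Q_{\mathbf T}\Big(v_I\cdot\big(Z^\phi_\lambda(R\setminus I,S)-1\big)\Big)\le34\,\sigma^2\Lambda^2\left(\frac{m\lambda}s+\frac{d-1}{s^2}\right).$$

For $d=1$ and fixed $m$ and $D$, part (a) says that a message carries information $O(1/s)$ about a perturbed coordinate. Part (b) gains a further factor $\lambda$, although the decoy density may be exponentially large in $|S|$.

### 3.2 Proof of Theorem 3.2

Let $w(J):=\sum_y\|f_y^{=J}\|^2/\bar f_y$. Apply Fact 2.1 with $z=2+\log D$ and $\rho=1/\Lambda$. Since $0\le f_y\le1$, we have $\|f_y\|_{z/(z-1)}^2\le\bar f_y^{\,2-2/z}$. Concavity and $\sum_y\bar f_y=1$ then give

$$\sum_{J\ne\emptyset}\Lambda^{-|J|}w(J)\le\sum_y\bar f_y^{\,1-2/z}\le D^{2/z}\le e^2.\tag{4}$$

This is the only property of the channel that we use.

**Part (a).** By Cauchy–Schwarz, $Q_{\mathbf T}(v_I)\le\sigma^2w(I)$. Average over $I$ and apply (4).

**Part (b).** First fix $I$, and write $Z=Z^\phi_\lambda(R\setminus I,S)$. For $l\in R\setminus I$, let

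$$\xi_l:=\frac{\mathbb 1\{l\in S\}-\lambda}{1-\lambda}.$$

These variables are independent, with mean zero and variance $\lambda/(1-\lambda)$. The $l$-th factor of $Z$ equals $1+\xi_l(\phi_l-1)$. Hence

$$Z-1=\sum_{\emptyset\ne K\subseteq R\setminus I}\Phi_K\prod_{l\in K}\xi_l,\qquad\text{where }\Phi_K:=\prod_{l\in K}(\phi_l-1).$$

The products of the $\xi_l$ are orthogonal, so every $f$ satisfies

$$\mathbb E_S\langle f,v_I(Z-1)\rangle^2=\sum_{\emptyset\ne K\subseteq R\setminus I}\left(\frac\lambda{1-\lambda}\right)^{|K|}\langle f,v_I\Phi_K\rangle^2.$$

Because $v_I$ has mean zero, $v_I\Phi_K$ has components only on the sets $I'\cup K$ with $\emptyset\ne I'\subseteq I$. Its squared norm is at most $\sigma^2(m-1)^{|K|}$. Also, $(m-1)\lambda/(1-\lambda)\le m\lambda$, since $\lambda\le1/m$. Applying Cauchy–Schwarz with $f=f_y$, dividing by $\bar f_y$, and summing over $y$, we get

$$\mathbb E_S\,Q_{\mathbf T}(v_I(Z-1))\le\sigma^2\sum_{J:\ J\cap I\ne\emptyset,\ J\not\subseteq I}(m\lambda)^{|J\setminus I|}w(J).$$

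Now average over $I$. Only sets with $|J|\ge2$ contribute, and for these

$$\mathbb P(|J\cap I|=1)\le\frac{d|J|}s\le\frac{|J|^2}s,\qquad\mathbb P(|J\cap I|=2)\le\frac{(d-1)|J|^2}{s^2}.$$

The expectation in part (b) is therefore at most

$$\sigma^2\left(\frac{m\lambda}s+\frac{d-1}{s^2}\right)\sum_{|J|\ge2}|J|^2(m\lambda)^{|J|-2}w(J).$$

For integers $k\ge2$, we have $k^2(m\lambda)^{k-2}\le k^22^{2-k}\Lambda^{2-k}\le4.5\,\Lambda^{2-k}$. By (4), the last sum is at most $4.5e^2\Lambda^2\le34\Lambda^2$. ∎

### 3.3 The hard hypotheses

Let $a:=m\mathbb 1_{\{1\}}$ and $b:=m\mathbb 1_{\{2\}}$ be the densities of two point masses on $[m]$. Put $A:=a-1$ and $B:=b-1$. For $(k_1,k_2)\in\{(2,1),(2,2),(3,2)\}$, the family $\mathcal P(k_1,k_2)$ consists of

$$p_i:=1+\tau(k_1A_i-k_2B_i),\quad i\in[M],\qquad\text{where }\tau:=\frac{\delta}{(k_1+k_2)(1-1/m)}.\tag{5}$$

We always assume $\delta\le c_0:=(m+1)^{-2}$. Then $\tau\le\delta/2$, so

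$$\tau(m+1)^2\le1/2,\tag{6}$$

and each $p_i$ is a density bounded below by $1/2$.

To check the separation, take $E=\{x_i=1\text{ or }x_j=2\}$ for $i\ne j$. This event has probability $1$ under $a_i$ and $b_j$, and probability $1/m$ under $a_j$ and $b_i$. Thus

$$p_i(E)-p_j(E)=\tau(k_1+k_2)(1-1/m)=\delta.$$

The integer $m$ will depend only on $\theta$, so we absorb it into constants. In particular, $\Lambda\asymp\log D$.

Each lower bound compares the real experiment with a reference experiment in which testing is impossible.

**Lemma 3.3** (Change of measure). *Fix a successful protocol. Let $\omega$ be a random parameter, independent of the protocol's randomness, that determines the following:*

- *an index $V$, uniformly distributed on $[M]$;*
- *a contamination $q_1,\dots,q_r$ of $p_V$ that the model allows, with every $q_t\ge1/2$;*
- *arbitrary densities $q_1',\dots,q_r'$.*

*Let $\mathbb P'$ be the experiment in which round $t$ draws its samples from $q_t'$, and let $t(u)$ be the round of user $u$. If $\mathbb P'(\widehat V\ne V)\ge1/2$, then*

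$$\sum_{u=1}^n\mathbb E'\,Q_{\mathbf T_u}\big(q_{t(u)}-q'_{t(u)}\big)\ge\frac14\log M.$$

*Proof.* Let $\mathbb P$ be the experiment that uses the $q_t$. View $\mathbb P$ and $\mathbb P'$ as joint laws of $\omega$, the public variable, and the messages. By (2), $\mathbb P(\widehat V\ne V)\le\beta:=0.1/M$. Data processing gives

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\ge\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\beta)\big)\ge\frac12\log\frac1{4\beta}\ge\frac12\log M.$$

By the chain rule and (3), the left side is at most twice the sum in the statement. ∎

The second term of (1) needs no contamination. It is a version of the linear bound in [PJL23, Theorem 5.12], which we need for our families.

**Lemma 3.4.** *For each family in (5) and every $r$, a successful protocol in either model has $n\gtrsim M\log M/(\delta^2\log D)$.*

*Proof.* Take $\omega=V$, $q_t=p_V$, and $q_t'=1$. Under $\mathbb P'$, the index $V$ is independent of the channels and the output, so the error probability is $1-1/M\ge1/2$. Theorem 3.2(a) with $d=1$ bounds each term in Lemma 3.3 by $O(\tau^2\Lambda/M)$. ∎

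## 4 Drifting contamination

### 4.1 Upper bound

We use the schedule of [Val75, GKK+20] with two adjustments. The costs of successive rounds decrease geometrically, and one message serves several games. Let $h$ be the largest integer with $(2h)!\le D$. Then $h\ge1$ and $h\asymp\log D/\log\log(4D)$.

**Theorem 4.1.** *For $\theta<1/2$, $D\le2^M$, and every $r\ge1$,*

$$n_r^{\mathrm{drift}}\lesssim\left(\frac{M^{\kappa_r}}{h^2}+\frac Mh\right)\frac{\log M}{\delta^2}.$$

*The protocol uses no public randomness.*

*Proof.* Given at most $2h$ hypotheses, a user with sample $x$ can send their ranking by decreasing $p_i(x)$, with ties broken in favor of the smaller index. This ranking reveals whether $x\in E_{ij}$ for each of their pairs. So one batch of $n_0$ users plays all games among these hypotheses. By splitting $g$ hypotheses into blocks of size at most $h$, we can play a round robin among them with at most $\lceil g/h\rceil^2$ batches, assigning each game to one batch.

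Fix an integer $\gamma\ge h$, and let $g_t:=2\gamma^{2^{t-1}}$. In round $t$, split the surviving hypotheses into groups of size $g_t$, with at most one smaller group. Play a round robin in each group. Keep its unbeaten member, or an arbitrary member if there is none. Stop when one hypothesis remains. The number of survivors after round $t$ is

$$s_t=\left\lceil\frac M{2^t\gamma^{2^t-1}}\right\rceil.\tag{7}$$

If $s_{t-1}\ge2$, then (7) gives $s_{t-1}g_t\le2^{3-t}M\gamma$. If $s_{t-1}>h$, the number of batches in round $t$ is at most

$$\left\lceil\frac{g_t}h\right\rceil\left(\frac{s_{t-1}}h+s_t\right)\le\frac{6s_{t-1}g_t}{h^2}.$$

If $2\le s_{t-1}\le h$, a single batch ends the protocol. In total, we use at most $1+48M\gamma/h^2$ batches.

Choose $\gamma=\max\{h,\lceil M^{1/(2^r-1)}\rceil\}$, so that $s_r=1$. Since $h\le M$, the number of batches is $O(M^{\kappa_r}/h^2+M/h)$. The true hypothesis plays at most $M-1$ games. By Fact 2.5, it is eliminated with probability at most $0.01/M$. ∎

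### 4.2 Lower bound

**Theorem 4.2.** *For every $\theta\in(1/4,1/2)$, there is $c_0>0$ with the following property. Suppose that either*

1. *$\theta>1/3$ and $\delta\le c_0$, or*
2. *$\theta\le1/3$ and $\delta\le c_0^M$.*

*Then, for all $M,D\ge2$ and $r\ge1$,*

$$n_r^{\mathrm{drift}}\gtrsim\left(\frac{M^{\kappa_r}}{\log^2D}+\frac M{\log D}\right)\frac{\log M}{\delta^2}.$$

The adversary draws nested sets $[M]=S_0\supseteq S_1\supseteq\dots\supseteq S_r$ around the true index. We allow round $t$ to reveal $S_t$ completely, and show that it reveals little else.

*Proof.* **The family.** In case 1, take $\mathcal P(2,1)$, let $\psi$ be the constant density $1$, and choose $m\ge3$ with $3(1-1/m)\theta\ge1$. In case 2, take $\mathcal P(2,2)$, let $\psi=b$, and choose $m\ge3$ with $4(1-1/m)\theta\ge1$. Let $c_0=(m+1)^{-2}$. In both cases, $\tau\le\theta\delta$ and

$$p_i=1+\tau(2a_i-b_i-\psi_i).$$

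Set $\gamma:=(M/2)^{1/(2^r-1)}$, so that $M\gamma\asymp M^{\kappa_r}$. Lemma 3.4 gives the second term of the bound. If $\gamma<2m\Lambda$, that term dominates the first up to a constant. We may therefore assume $\gamma\ge2m\Lambda$.

**The prior.** Let $\lambda_t:=\gamma^{-2^{t-1}}$, which is at most $1/(2m\Lambda)$. Draw $V$ uniformly from $S_0=[M]$. For $t=1,\dots,r$, let $S_t$ consist of $V$ and a $\lambda_t$-random subset of $S_{t-1}\setminus\{V\}$.

For nested sets and any $i\in S_t$, the probability of the outcome $(i,S_1,\dots,S_t)$ is

$$\frac1M\prod_{k=1}^t\lambda_k^{|S_k|-1}(1-\lambda_k)^{|S_{k-1}|-|S_k|}.$$

This does not depend on $i$. Hence, given $S_1,\dots,S_t$, the index $V$ is uniform on $S_t$. Moreover, $|S_t|-1\sim\mathrm{Bin}(M-1,\gamma^{-(2^t-1)})$, so Fact 2.2 gives

$$\mathbb E\frac1{|S_t|}\le\frac{\gamma^{2^t-1}}M,\qquad0\le t\le r.\tag{8}$$

**The two experiments.** For $\phi\in\{a,\psi\}$, write

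$$Z_t^\phi:=Z^\phi_{\lambda_t}\big(S_{t-1}\setminus\{V\},\,S_t\setminus\{V\}\big).$$

Define

$$q_t:=p_V+\tau\big(b_VZ_t^a-a_VZ_t^\psi\big),\qquad q_t':=1+\tau\big(a_VZ_t^a-\psi_VZ_t^\psi\big).$$

Each of the four products in parentheses is a probability density. So $q_t$ and $q_t'$ integrate to $1$, and $d_{\mathrm{TV}}(q_t,p_V)\le\tau\le\theta\delta$.

Both functions are also at least $1/2$. In case 1, $Z_t^\psi=1$, so both are at least $1-\tau(m+1)$, and (6) applies. In case 2, $Z_t^\psi\le m^{M-1}$, so both are at least

$$1-\tau(2m+m^M)\ge1-\delta m^M\ge1/2.$$

The reference density can be rewritten as

$$q_t'=1+\tau\Big(Z^a_{\lambda_t}(S_{t-1},S_t)-Z^\psi_{\lambda_t}(S_{t-1},S_t)\Big),$$

which depends on the sets alone. Under $\mathbb P'$, the index $V$ therefore remains uniform on $S_r$ given all the sets, the public variable, and all the messages. By (8), $\mathbb P'(\widehat V=V)\le\gamma^{2^r-1}/M=1/2$, so Lemma 3.3 applies.

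**The information in one message.** Subtracting the two densities gives

$$q_t-q_t'=-\tau\Big[(a_V-b_V)(Z_t^a-1)+(a_V-\psi_V)(Z_t^\psi-1)\Big].\tag{9}$$

Let $u$ be a user in round $t$. Under $\mathbb P'$, condition on $S_1,\dots,S_{t-1}$, the public variable, and the messages of earlier rounds. This fixes $\mathbf T_u$. The law of those messages depends on $(V,S_1,\dots,S_r)$ only through $S_1,\dots,S_{t-1}$. Thus $V$ is conditionally uniform on $S_{t-1}$, and $S_t\setminus\{V\}$ is a $\lambda_t$-random subset of $S_{t-1}\setminus\{V\}$.

Apply Theorem 3.2(b) to each term of (9), with $R=S_{t-1}$, $d=1$, and $\sigma^2=2m$. Then take expectations and use (8):

$$\mathbb E'\,Q_{\mathbf T_u}(q_t-q_t')\lesssim\tau^2\Lambda^2\lambda_t\,\mathbb E\frac1{|S_{t-1}|}\le\frac{\tau^2\Lambda^2}{M\gamma}.$$

This bound is the same in every round. Lemma 3.3 now gives $n\gtrsim M\gamma\log M/(\tau^2\Lambda^2)$, which is the first term of the theorem. ∎

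### 4.3 Contamination below one quarter

The condition $\theta>1/4$ cannot be replaced by one with a smaller constant. The proof adapts the triangle argument of Kamath, Pour, Regehr, and Woodruff [KPRW25, Proposition 14] to separated hypotheses.

**Proposition 4.3.** *For $\theta<1/4$ and all $M,D,\delta,r$,*

$$n_r^{\mathrm{drift}}\lesssim M^{1+1/(3\cdot2^{r-1}-1)}\,\frac{\log M}{\delta^2}.$$

*Proof.* Say that an event $E$ *separates* $i$ from $j$ if $|p_i(E)-p_j(E)|\ge\delta/2$. We first show that $O(s^{3/2})$ events suffice to separate all pairs among $s$ hypotheses.

Split the hypotheses into at most $\lceil\sqrt s\rceil$ groups of size at most $\lceil\sqrt s\rceil$, and take $E_{ij}$ for every pair within a group. By the triangle inequality, $E_{ij}$ separates any $l$ from at least one of $i$ and $j$. Hence each $l$ is left unseparated from at most one member of each group. Add the Scheffé events of these $O(s^{3/2})$ remaining pairs.

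Using $O(\log M/\delta^2)$ one-bit messages per event, estimate the probability of each event with error less than $(1/4-\theta)\delta$. All estimates are this accurate except with probability $0.01/M$. If the true hypothesis is among the $s$, it is then the only one that differs from every estimate by less than $\delta/4$.

Run the first $r-1$ rounds of Theorem 4.1 with $h=1$ and $\gamma=\lceil M^{1/(3K-1)}\rceil$, where $K=2^{r-1}$. This takes $O(M\gamma)$ batches. By (7), it leaves $s\lesssim M^{2K/(3K-1)}$ survivors. In the last round, use the test above, which needs $O(s^{3/2})=O(M\gamma)$ events. ∎

## 5 I.i.d. contamination

### 5.1 Upper bounds

For one or two rounds, we use Theorem 4.1. With three rounds, games on a random sample of the hypotheses predict the results of later games. The next protocol follows the sampling idea behind randomized parallel selection [Rei85]. Since the results of games need not be transitive, it uses a small dominating set in place of the maximum of the sample.

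**Proposition 5.1.** *For $\theta<1/2$ and all $M,D,\delta$,*

$$n_3^{\mathrm{iid}}\lesssim\frac{M\log^3M}{\delta^2}.$$

*Without public randomness, the same bound is achievable in four rounds.*

*Proof.* Every game uses its own batch of one-bit messages, and no pair plays twice. Since the samples are i.i.d., the law of a game's result does not depend on its round. We may therefore analyze the protocol as if all results were drawn in advance, independently of the public variable. By Fact 2.5, the true hypothesis wins all its games except with probability $0.01/M$. Fix results with this property.

Let $k=\lfloor\log_2M\rfloor+1$ and $L=\lceil C\sqrt M\log M\rceil$, for a large absolute constant $C$. For $W\subseteq[M]$, let $N(W)$ be the set of players outside $W$ who beat every member of $W$.

1. Draw $L$ players independently from a distribution that gives each player probability at least $1/(2M)$, and play all games among them. Repeatedly select a player who beats at least half of the other remaining drawn players, and remove it together with those it beats. The selected set $W$ has at most $k$ members, and $N(W)$ contains no drawn player.
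2. Play every member of $W$ against every other player. This determines $N(W)$.
3. If $|N(W)|\le L$, play a round robin on $W\cup N(W)$ and output its unbeaten player. Otherwise, output an arbitrary index.

The true hypothesis lies in $W\cup N(W)$, so the protocol fails only if $|N(W)|>L$. Fix a nonempty set of at most $k$ positions among the $L$ draws, and condition on the set $W'$ of players drawn there. If $|N(W')|>L$, the other draws all miss $N(W')$ with probability at most $\exp(-L(L-k)/(2M))$. A union bound over the positions gives

$$\mathbb P(|N(W)|>L)\le L^k\exp\left(-\frac{L(L-k)}{2M}\right)\le\frac{0.01}M$$

for large $C$. The three rounds need at most $L^2$, $Mk$, and $(L+k)^2$ games, for a total of $O(M\log^2M)$.

Without public randomness, add a first round in which $L\lceil\log_2M\rceil$ users send fair bits. Mapping each block of $\lceil\log_2M\rceil$ bits onto $[M]$ produces the required draws. ∎

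**Remark 5.2.** The proof finds the unbeaten player of any fixed tournament that has one, using three rounds and $O(M\log^2M)$ games. So for fixed $r\ge3$, a comparison lower bound of order $M^{\kappa_r}$, of the kind stated in [GKK+20, Theorem 1.6], cannot apply to randomized search for that player when all results are fixed in advance. We do not use that theorem.

### 5.2 Lower bound

**Theorem 5.3.** *For every $\theta\in(2/5,1/2)$, there is $c_0>0$ such that, for all $\delta\le c_0$ and $M,D\ge2$,*

$$n_2^{\mathrm{iid}}\gtrsim\left(\frac{M^{4/3}}{\log^2D}+\frac M{\log D}\right)\frac{\log M}{\delta^2}.$$

A single distribution must now defeat both rounds. One half of the contamination hides the true index among about $M^{2/3}$ decoys. The second round may know the decoys and discard the samples that come from this half. The other half makes the true index hard to distinguish from one secret partner, even when the decoys are known.

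*Proof.* **The family and the prior.** Take $\mathcal P(3,2)$, so that

$$p_i=1+\tau(3a_i-2b_i-1).$$

Choose $m\ge3$ with $5(1-1/m)\theta\ge2$, and let $c_0=(m+1)^{-2}$. Then $2\tau\le\theta\delta$. Set $\lambda=M^{-1/3}$. By Lemma 3.4, it suffices to prove the first term of the bound under the assumption $\lambda\le1/(2m\Lambda)$.

Draw a uniformly random ordered pair $(i,j)$ of distinct indices, and let $V=i$. Let $S$ consist of $i$, $j$, and a $\lambda$-random subset of the other indices. The probability of an outcome $(i,j,S)$ depends only on $|S|$. Hence, given $S$, the pair $(i,j)$ is uniform among the ordered pairs of distinct elements of $S$.

**The two experiments.** Write $Z:=Z^a_\lambda([M]\setminus\{i,j\},\,S\setminus\{i,j\})$. In the real experiment, both rounds use

$$q:=p_i+\tau(b_ia_j-a_ib_j)+\tau(b_ib_jZ-a_i).$$

Each pair of parentheses contains a difference of two probability densities, so $d_{\mathrm{TV}}(q,p_i)\le2\tau\le\theta\delta$. Also, $q\ge1-\tau(2m+1+m^2)\ge1/2$ by (6).

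The reference experiment need not be i.i.d. Its two rounds use

$$q_1':=1+\tau(a_ia_jZ-1),\qquad q_2':=1+\tau(a_i-b_i+a_j-b_j+b_ib_jZ-1).$$

Both integrate to $1$ and are nonnegative by (6). The density $q_1'$ depends only on $S$, because $a_ia_jZ=Z^a_\lambda([M],S)$. The density $q_2'$ depends only on $S$ and the unordered pair $\{i,j\}$. Under $\mathbb P'$, the two orders of this pair thus remain equally likely given $S$, the unordered pair, the public variable, and all the messages. So $\mathbb P'(\widehat V\ne V)\ge1/2$.

Substituting $a=1+A$ and $b=1+B$, we find

$$q-q_2'=\tau(a_i-b_i-a_j+b_j+b_ia_j-a_ib_j)=\tau(B_iA_j-A_iB_j).\tag{10}$$

In the same way,

$$q_2'-q_1'=\tau(B_iB_j-A_iA_j)+\tau(b_ib_j-a_ia_j)(Z-1).$$

Adding these identities gives

$$q-q_1'=\tau(B_i-A_i)(A_j+B_j)+\tau(b_ib_j-a_ia_j)(Z-1).\tag{11}$$

**The first round.** A first-round channel is independent of $(i,j,S)$. The function $(B_i-A_i)(A_j+B_j)$ is pure on $\{i,j\}$ and has norm at most $4m$. The function $b_ib_j-a_ia_j$ has mean zero and norm $\sqrt2\,m$. Apply parts (a) and (b) of Theorem 3.2 to the two terms of (11), with $R=[M]$ and $d=2$:

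$$\mathbb E'\,Q_{\mathbf T_u}(q-q_1')\lesssim\tau^2\Lambda^2\left(\frac1{M^2}+\frac\lambda M\right)\lesssim\frac{\tau^2\Lambda^2}{M^{4/3}}.$$

**The second round.** Under $\mathbb P'$, condition on $S$, the public variable, and the first-round messages. This fixes every second-round channel. Since $q_1'$ depends only on $S$, the pair $(i,j)$ is still uniform in $S$. The function in (10) is pure on $\{i,j\}$ and has norm at most $2m\tau$. Apply Theorem 3.2(a) with $R=S$, and then Fact 2.2 with $|S|-2\sim\mathrm{Bin}(M-2,\lambda)$:

$$\mathbb E'\,Q_{\mathbf T_u}(q-q_2')\lesssim\tau^2\Lambda^2\,\mathbb E\frac1{|S|(|S|-1)}\le\frac{\tau^2\Lambda^2}{M(M-1)\lambda^2}\lesssim\frac{\tau^2\Lambda^2}{M^{4/3}}.$$

Lemma 3.3 now yields $n\gtrsim M^{4/3}\log M/(\tau^2\Lambda^2)$. ∎

**Remark 5.4** (Constant error probability). The powers of $M$ in Theorems 4.2 and 5.3 do not come from summing the errors in (2). If each hypothesis only needs error probability at most $\beta\le0.1$, the same proofs give both bounds with $\log(1/\beta)$ in place of $\log M$.

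## 6 Discussion

When the contamination is a large enough fraction of the separation, general channels do not improve on tournaments by more than a constant factor for fixed $D$. We proved this for every number of rounds under drifting contamination, and for one or two rounds under i.i.d. contamination. In particular, the quadratic cost of the robust round robin in [PJL23] is unavoidable. With three or more rounds and public randomness, the two contamination models have different exponents. Appendix A gives the corresponding results for locally private channels.

Several cases remain open:

- We do not know the optimal exponents for $\theta\le1/4$.
- We do not know whether Theorem 4.2 holds for constant $\delta$ when $1/4<\theta\le1/3$, or whether the constant $2/5$ in Theorem 5.3 can be lowered to $1/4$.
- For three rounds with i.i.d. samples and no public randomness, our bounds place the exponent only between $1$ and $8/7$.
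- Our sample spaces are exponentially large in $M$, as is the one behind the linear lower bound of [PJL23]. It would be useful to have examples of polynomial size.

## References

[ACT20] J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

[BGM+16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[DKS17] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[DS18] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[GKK+20] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. *COLT*, 2020. arXiv:2002.09465.

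[GKKRW08] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing*, 2008.

[KPJ25] H. Kazemi, A. Pensia, and V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. *COLT*, 2025. arXiv:2506.13686.

[KPRW25] G. Kamath, A. F. Pour, M. Regehr, and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffé graph. arXiv:2509.16180, 2025.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PAA24] A. F. Pour, H. Ashtiani, and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024. arXiv:2312.05645.

[PJL23] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 2023. arXiv:2206.02765.

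[Rei85] R. Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM Journal on Computing*, 1985.

[Sha14] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[Val75] L. G. Valiant. Parallelism in comparison problems. *SIAM Journal on Computing*, 1975.

## Appendix A. Locally private channels

Let $0<\alpha\le1$. A channel with finitely many outputs is *$\alpha$-locally private* if $f_y(x)\le e^\alpha f_y(x')$ for all $x,x',y$. Suppose that Definition 2.3 uses these channels in place of $\mathcal T_D$. Then the bounds of Sections 4 and 5 hold under the same conditions on $\theta$ and $\delta$, with $\log D$ and $h$ replaced by $1$, and with $\delta^2$ replaced by $\alpha^2\delta^2$.

For the lower bounds, privacy gives $|f_y/\bar f_y-1|\le e^\alpha-1$. Hence

$$\sum_{J\ne\emptyset}w(J)=\sum_y\frac{\operatorname{Var}_\mu(f_y)}{\bar f_y}\le(e^\alpha-1)^2\le e^2\alpha^2.$$

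This is (4) with $\Lambda=1$ and an extra factor $\alpha^2$. Theorem 3.2 therefore holds with the same two changes, and the remaining arguments apply as written.

For the upper bounds, take $h=1$ and pass each bit through randomized response. After removing the bias, each message is an unbiased estimate of its bit with range $O(1/\alpha)$. By Hoeffding's inequality, it suffices to enlarge each batch by a factor $O(1/\alpha^2)$.
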